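# Ill-Posedness and a Critical Temperature in Entropy-Regularized Linear-Quadratic Stackelberg Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li, Xu and Xu derived coupled exploratory Hamilton–Jacobi–Bellman–Isaacs (HJBI) equations for linear-quadratic Stackelberg differential games (LQ-SDGs) with regime switching. They proposed solving them by policy iteration with general critics, and suggested an extension beyond the LQ class. This paper finds an obstruction to both proposals. For almost every game with state dimension at least two, and at every temperature, the HJBI system linearized at any Riccati solution contains a backward heat equation. Consequently, arbitrarily small perturbations of a terminal cost leave the finite-horizon system without a solution of comparable regularity. The equilibrium is also unstable under every policy iteration scheme in a class that allows damping, unequal learning rates and finite memory. When exploration reaches all state directions, stable training on a ball of radius $R$ requires a temperature of order $R^2$, and this order suffices under a small-gain condition. Finally, in an explicit scalar game, any positive temperature eliminates all classical solutions for generic small smooth perturbations of the terminal cost.

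## I. Introduction

### A. Background and motivation

In a Stackelberg differential game, a leader acts first and a follower replies. Feedback equilibria are obtained from two coupled equations whose Hamiltonians come from a static leader–follower game [2], [3]. If the noise is nondegenerate and uncontrolled, the equations share a linear second-order part, and parabolic theory applies as it does for Nash games [4]. If the controls enter the noise, each equation contains the Hessians of both value functions. For this case there are a verification theorem [5] and recent solvability results for the Riccati equations of LQ games [6].

Entropy regularization replaces controls by distributions and rewards their dispersion [7]. For a single controller, the exploratory equation is well posed [8]. The policy improvement algorithm (PIA) converges when the diffusion is uncontrolled [9] or slightly controlled [10], and recent work treats controlled diffusions further [11].

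Hu et al. [1] brought this approach to LQ-SDGs with regime switching and controlled diffusion. They obtained Gaussian policies, designed a PIA with neural network critics, and suggested that the framework extends to nonlinear models. Their simulations use only quadratic critics. It is therefore natural to ask whether the equations and the algorithm tolerate any departure from quadratic functions.

### B. Main contributions of this paper

The closest earlier result is that of Bressan and Shen [12], who showed that the first-order systems of deterministic Nash games can fail to be hyperbolic; see also [13]. Uncontrolled noise removes that difficulty. The obstruction found here lies in the second-order terms and persists under nondegenerate noise. Handwerker et al. [14], [15] analyze the stability of policy iteration for stochastic LQ games within the class of linear feedbacks, which contains none of the oscillatory modes studied here.

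The contributions are as follows.

- The principal symbol of the HJBI system is computed. For almost every game with $n\ge2$, it has a negative eigenvalue far enough along almost every ray (Proposition 1 and Theorem 1).
- For every $\ell\ge3$, explicit perturbations of the terminal cost, arbitrarily small in $C^{2\ell-3}$, admit no local solution with $\ell$ bounded state derivatives (Theorem 2). This includes the unregularized game.
- A lower bound of order $R^2$ on the temperature is proved for a whole class of policy iteration schemes, together with a matching upper bound (Theorems 3 and 4).
- An example shows that entropy regularization itself can destroy classical solvability (Theorem 5).

The proofs adapt established techniques: high-frequency tests of well-posedness [16], [17], the passage from linear to nonlinear instability [18], the odd-number argument of delayed feedback control [19], and metric entropy [20].

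Section II sets up the model. Section III treats the equations, and Section IV the algorithms. Section V gives the example, and Section VI concludes. The longer proofs are in the appendices.

## Notations

The leader has index $1$ and the follower index $2$. If $k$ is one player, $l=3-k$ is the other. The Hessian is $\nabla^2$, and $\|\cdot\|_2$, $\|\cdot\|_4$, $\|\cdot\|_\infty$ are Lebesgue norms. Norms include both players and all regimes. The regime is usually omitted from the coefficients. In estimates, $c$ and $C$ denote positive constants.

## II. Formulation and problem

### A. Exploratory two-player LQ-SDGs

The state $x\in\mathbb R^n$ and the controls $u_1,u_2\in\mathbb R^p$ satisfy
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+(Cx+D_1u_1+D_2u_2)\,dW .$$
The coefficients depend on a Markov chain with regimes $i\in\{1,\dots,m\}$ and generator $\Gamma$. Player $k$ has discount rate $\rho_k>0$, temperature $\lambda_k>0$ and running cost
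$$r_k(x,u_1,u_2)=x^TQ_kx+(u_k+\theta_ku_l)^TR_k(u_k+\theta_ku_l),$$
where $Q_k\ge0$, $R_k>0$ and $0\le\theta_k<1$.

The players sample independently from $\mathcal N(a_k,S_k)$. For the policy pair $\boldsymbol\pi=(a_1,a_2,S_1,S_2)$, put
$$b=Ax+B_1a_1+B_2a_2,\qquad \sigma=Cx+D_1a_1+D_2a_2,$$
$$\Sigma_0=D_1S_1D_1^T+D_2S_2D_2^T,\qquad \Sigma=\sigma\sigma^T+\Sigma_0 .$$
The exploratory state has drift $b$ and covariance rate $\Sigma$.

Given $V=(V_1,V_2)$, write $y_k=\nabla V_k$, $Y_k=\frac12\nabla^2V_k$ and
$$N_k=R_k+D_k^TY_kD_k,\qquad E_k=\theta_k^2R_k+D_l^TY_kD_l .$$
The Hamiltonian of player $k$ at the pair $\boldsymbol\pi$ is
$$
\begin{aligned}
h_k(V_k;\boldsymbol\pi)={}&r_k(x,a_1,a_2)+y_k^Tb+\sigma^TY_k\sigma\\
&+\operatorname{tr}(N_kS_k)+\operatorname{tr}(E_kS_l)-\tfrac{\lambda_k}{2}\ln\det(2\pi eS_k).
\end{aligned}\tag{2.1}
$$
The follower's minimizing mean is affine in $a_1$, with slope
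$$\Lambda=-N_2^{-1}(\theta_2R_2+D_2^TY_2D_1).$$
Set
$$\hat D=D_1+D_2\Lambda,\qquad \hat N=(I+\theta_1\Lambda)^TR_1(I+\theta_1\Lambda)+\hat D^TY_1\hat D .$$
The matrix $2\hat N$ is called $\Lambda_3$ in [1]. Where $N_1,N_2,\hat N>0$, the policies of [1, Theorems 1 and 2] are the unique solution $\boldsymbol\pi[V]$ of
$$S_k=\tfrac{\lambda_k}{2}N_k^{-1},\qquad \nabla_{a_2}h_2=0,\qquad \nabla_{a_1}h_1+\Lambda^T\nabla_{a_2}h_1=0.\tag{2.2}$$
With $H_k[V]=h_k(V_k;\boldsymbol\pi[V])$, the HJBI system of [1] is
$$\rho_kV_k=H_k[V]+\Gamma V_k,\qquad k=1,2.\tag{2.3}$$
Both $\boldsymbol\pi[V]$ and $H[V]$ are smooth functions of $x$ and of the jet
$$JV=(\nabla V_k,\;Z^T\nabla^2V_kZ)_{k=1,2},\qquad Z=[\,Cx,\;D_1,\;D_2\,].$$
*Zero temperature* means the classical game, in which the second line of (2.1) is deleted.

### B. Riccati solutions

**Definition 1.** A *Riccati solution* is a solution of (2.3) of the form $\phi_k(x,i)=x^TP_k(i)x+\phi_k(0,i)$, with $P_k\ge0$ and $\hat N>0$.

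The temperatures affect only the constants $\phi_k(0,i)$. If $Q_1,Q_2>0$ and $\rho_1=\rho_2$ is large, the contraction principle gives a Riccati solution with $P_k=Q_k/\rho_k+O(\rho_k^{-2})$.

Fix a Riccati solution and let $\boldsymbol\pi^*=\boldsymbol\pi[\phi]$. Unless stated otherwise, all quantities are evaluated at $(\phi,\boldsymbol\pi^*)$. Let $g_k=\nabla_{a_l}h_k$ be the marginal cost to player $k$ of the other player's mean action, and put
$$v=D_2N_2^{-1}g_1,\qquad \hat v=\hat D\hat N^{-1}g_2 .$$
The vectors $\sigma,v,\hat v$ are linear in $x$ and independent of the temperatures.

**Assumption 1.** For some regime $i$ and some $x$, each of the pairs $(\sigma,v)$ and $(\sigma,\hat v)$ is linearly independent.

**Proposition 1.** *Let $n\ge2$, and fix $R_k,\theta_k,\rho_k,\Gamma$. For Lebesgue-almost every choice of $A,B_k,C,D_k,Q_k$, every Riccati solution satisfies Assumption 1.*

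The proof is in Appendix A.

**Problem 1.** Determine whether $\phi$ is stable under small nonquadratic errors, in a terminal cost or in a critic, and how the answer depends on the temperature.

## III. Ill-posedness of the HJBI system

For $\xi\in\mathbb R^n$, vary $Y_k$ by $z_k\xi\xi^T$ while keeping $x,y_1,y_2$ fixed. Define the $2\times2$ *symbol* $M(x,i,\xi)$ by the first variation $\delta H=Mz$.

If $t$ denotes time to go, a high-frequency error of amplitude $z$ evolves to leading order by $\dot z=-\frac12Mz$. A negative eigenvalue of $M$ therefore corresponds to a backward heat equation.

Put $F=\theta_1(I+\theta_1\Lambda)^TR_1+\hat D^TY_1D_2$ and
$$\mu=\xi^T\sigma,\qquad \alpha=\xi^Tv,\qquad \beta=\xi^T\hat v,\qquad \nu=g_2^T\hat N^{-1}FN_2^{-1}D_2^T\xi,$$
$$q=\xi^T\Sigma\xi,\qquad \Xi_k=\tfrac{\lambda_l}{2}D_lN_l^{-1}E_kN_l^{-1}D_l^T,\qquad \omega_k=\xi^T\Xi_k\xi\ge0 .$$

**Lemma 1.** *The symbol is*
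$$M=\begin{pmatrix}q&-\mu\alpha-\omega_1\\[2pt]-\mu\beta-\omega_2&q+\mu\nu+\frac12\alpha\beta\end{pmatrix}.\tag{3.1}$$

*Proof.* Let $d_k=D_k^T\xi$ and $\hat d=\hat D^T\xi$. Differentiating the formulas for $\Lambda$ and $S_l$ gives
$$\delta\Lambda=-z_2N_2^{-1}d_2\hat d^{\,T},\qquad \operatorname{tr}(E_k\,\delta S_l)=-z_l\omega_k .$$
The follower's condition in (2.2) gives
$$\delta a_2=\Lambda\,\delta a_1+f,\qquad f=-z_2\mu N_2^{-1}d_2 .$$
The leader's condition gives
$$2\hat N\delta a_1+2Ff+2z_1\mu\hat d+\delta\Lambda^Tg_1=0.$$
Since $\delta\Lambda^Tg_1=-z_2\alpha\hat d$, it follows that
$$\hat N\delta a_1=(\tfrac12z_2\alpha-z_1\mu)\hat d-Ff .$$
By (2.2), the variations of the Hamiltonians reduce to
$$\delta H_1=z_1q+g_1^Tf-z_2\omega_1,\qquad \delta H_2=z_2q+g_2^T\delta a_1-z_1\omega_2 .$$
Substitution yields (3.1). ∎

**Theorem 1.** *Let Assumption 1 hold in regime $i$. For almost every $x$ there are $\xi\in\mathbb R^n$ and $c>0$ such that*
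$$\det M(rx,i,\xi)<0\qquad\text{whenever }\lambda_1,\lambda_2>0\text{ and }\lambda_1+\lambda_2\le cr^2 .$$
*At zero temperature, $M(x,i,\xi)$ has a negative eigenvalue.*

*Proof.* The two independence conditions are conditions on polynomials in $x$, so they hold for almost every $x$. Fix such an $x$. Multiplying $x$ by $r$ and the temperatures by $r^2$ multiplies $M$ by $r^2$. It therefore suffices to treat $r=1$ and small temperatures.

Neither of the linear forms $\alpha,\beta$ vanishes identically on $\sigma^\perp$. Choose $\xi'\in\sigma^\perp$ with $\alpha\beta\ne0$.

Suppose first that $\alpha\beta>0$ at $\xi'$. At zero temperature,
$$\det M=\mu^2(\mu^2+\mu\nu-\tfrac12\alpha\beta).$$
This is negative at any $\xi$ close to $\xi'$ with $\mu\ne0$. For such a $\xi$, it remains negative at small temperatures.

Suppose next that $\alpha\beta<0$, and take $\xi=\xi'$. Then
$$\det M=q(q+\tfrac12\alpha\beta)-\omega_1\omega_2 .$$
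Since $\alpha\ne0$, we have $D_2^T\xi\neq0$, and hence $0<q\le C(\lambda_1+\lambda_2)$. The determinant is negative at small positive temperatures. At zero temperature, $\frac12\alpha\beta$ is an eigenvalue. ∎

**Remark 1.** The term $\frac12\alpha\beta$ comes from leadership. The follower's Hessian changes the slope $\Lambda$ of his response, and the leader reacts to that slope. In a Nash game, the envelope theorem makes both diagonal entries equal to $q$. Here either sign of $\alpha\beta$ produces a negative eigenvalue. The follower's control of the noise is essential, since $D_2=0$ makes $M$ triangular with diagonal entries $q$.

Now truncate the game at a finite horizon and impose the terminal cost $\phi+\psi$. In time to go, the system is
$$\partial_tV_k=H_k[V]+\Gamma V_k-\rho_kV_k,\qquad V(0,\cdot)=\phi+\psi .\tag{3.2}$$
For $\psi=0$ it is solved by $\phi$ on every horizon.

**Theorem 2.** *Suppose that $M(x_0,i,\xi_0)$ has a negative eigenvalue, with real eigenvector $e$. Let $\ell\ge3$ be an integer and let $\varepsilon\ne0$. Suppose that, near $x_0$,*
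$$\psi(x,i)=\varepsilon|x-x_0|^{2\ell-5/2}\,e,\qquad \psi(x,j)=0\quad(j\ne i).$$
*Then, for every $\delta>0$, (3.2) has no $C^{1,2}$ solution on $[0,\delta)\times\{|x-x_0|<\delta\}$ whose weak $x$-derivatives up to order $\ell$ are bounded.*

The proof is in Appendix B.

**Remark 2.** The function $\psi$ can be compactly supported and arbitrarily small in $C^{2\ell-3}$. A heat equation would keep all these derivatives bounded, whereas a solution of (3.2) must lose about half of them at once. For $\ell=3$, a $C^3$ terminal cost admits no solution with Lipschitz Hessians, the regularity that makes the feedback formulas (2.2) Lipschitz.

## IV. PIA and the critical temperature

Throughout this section, $\lambda_1,\lambda_2>0$.

### A. Local policy iteration schemes

Algorithm 1 of [1] evaluates policies by an explicit update that differentiates the critic twice at each step. Here the algorithm is granted exact policy evaluation, as in the improvement theorems of [1], and a wide choice of update rules.

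**Definition 2.** A *local scheme* consists of a memory length $L\ge0$, learning rates $\tau_1,\tau_2\in(0,1]$, and smooth maps $G_1,G_2$ with values in policy pairs. The arguments of $G_k$ are $(x,i)$ and the jets of $V^{(s)},\dots,V^{(s-L)}$ at $(x,i)$. The map $G_2$ may also use the jet of $V_1^{(s+1)}$. When all the jets come from a single $V$ near $\phi$, both maps must return $\boldsymbol\pi[V]$.

Let $\Omega$ be a domain and $\chi:\Omega\to[0,1]$ a smooth function marking the training region. A *run* starts from critics $V^{(0)},\dots,V^{(-L)}$ and satisfies, for $k=1$ and then $k=2$,
$$
\begin{aligned}
\rho_kU_k&=h_k\big(U_k;\;\chi G_k+(1-\chi)\boldsymbol\pi^*\big)+\Gamma U_k\quad\text{in }\Omega,\\
V_k^{(s+1)}&=(1-\tau_k)V_k^{(s)}+\tau_kU_k .
\end{aligned}\tag{4.1}
$$
The convex combination is taken on means and covariances.

*Plain PIA* has $L=0$, $\tau_k=1$ and $G_k=\boldsymbol\pi[V^{(s)}]$. The sequential order of updates in [1] has $L=1$. Delayed and extrapolated critics are also covered.

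Let $w^{(s)}=V^{(s)}-\phi$ and
$$\mathcal A_ku=\rho_ku-\Gamma u-b^T\nabla u-\tfrac12\operatorname{tr}(\Sigma\nabla^2u).$$
Since $h_k$ is affine in the jet of $U_k$, equation (4.1) gives
$$\mathcal A_kw_k^{(s+1)}=(1-\tau_k)\mathcal A_kw_k^{(s)}+\tau_k\chi\,\partial_{\boldsymbol\pi}h_k\cdot\delta G_k+\mathcal E_k^{(s)} .\tag{4.2}$$
Here $\delta G_k$ is the linearization of $G_k$ applied to the errors. The remainder $\mathcal E_k^{(s)}$ is supported in $\operatorname{supp}\chi$. For small errors, it is pointwise quadratic in the first two derivatives of $w^{(s+1)},\dots,w^{(s-L)}$.

Put $\tau=\operatorname{diag}(\tau_1,\tau_2)$. The second-order terms of (4.2) act on the amplitudes $\delta Y_k=z_k\xi\xi^T$ by
$$z^{(s+1)}=(I-\tau)z^{(s)}-\chi q^{-1}\tau\sum_{j=-1}^{L}K_jz^{(s-j)} .\tag{4.3}$$
The matrix $K_{-1}$ is strictly lower triangular. The last requirement of Definition 2 gives $\sum_jK_j=M-qI$. Let $\mathfrak m(x,i,\xi)$ be the companion matrix of (4.3).

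**Lemma 2.** *If $\chi(x)=1$ and $\det M(x,i,\xi)<0$, then $\mathfrak m(x,i,\xi)$ has a real eigenvalue greater than $1$.*

*Proof.* We have $q>0$, because $q=0$ forces $\mu=0$ and $D_k^T\xi=0$, and hence $M=0$. Recursion (4.3) has a nonzero solution $\zeta^sz$ whenever
$$\Delta(\zeta):=\det\Big[(\zeta-1)I+\tau+q^{-1}\tau\sum_jK_j\zeta^{-j}\Big]=0.$$
Now $\Delta(1)=\tau_1\tau_2q^{-2}\det M<0$, while $\Delta(\zeta)/\zeta^2\to1$ as $\zeta\to\infty$. Thus $\Delta$ has a root in $(1,\infty)$. ∎

### B. Divergence at low temperature

The strongest conclusions use the following assumption, which both regimes of the two-dimensional example in [1] satisfy.

**Assumption 2.** The matrix $[D_1,D_2]$ has rank $n$ in every regime.

Fix $\chi_0\in C_c^\infty(\{|x|<2\})$ with $0\le\chi_0\le1$ and $\chi_0=1$ on the unit ball. *Training at radius $R$* means
$$\Omega=\{|x|<2R\},\qquad \chi(x)=\chi_0(x/R),\qquad U_k=\phi_k\text{ on }\partial\Omega .$$
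The algorithm is thus given the exact equilibrium outside the training region. Under Assumption 2, each evaluation step is a uniquely solvable elliptic Dirichlet problem.

**Theorem 3.** *Fix any local scheme. Suppose that $\det M(x_0,i,\xi_0)<0$ and that $\chi=1$ on a ball $\mathcal O$ centered at $x_0$. There is $\eta>0$ with the following properties.*

1. *There are initial critics arbitrarily close to $\phi$ in $C^{2,1/2}(\mathcal O)$ from which no run stays within $\eta$ of $\phi$ in that norm. The domain and boundary conditions are arbitrary, and $\Omega=\mathbb R^n$, $\chi\equiv1$ is allowed.*
2. *Under Assumption 2, consider training at radius $R$. For every $\ell\ge2$ and all small $\varepsilon>0$, there are smooth initial critics within $\varepsilon$ of $\phi$ in $C^\ell(\bar\Omega)$ whose run produces a critic with $C^2$ error greater than $\eta$. This happens within $O(\ell\ln(1/\varepsilon))$ steps.*

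*Under Assumption 1, there is $c>0$, independent of the scheme, such that the hypothesis holds for training at radius $R$ whenever $\lambda_1+\lambda_2\le cR^2$.*

The last sentence follows from Theorem 1. The two numbered assertions are proved in Appendix C.

### C. Convergence at high temperature

Let $\kappa_k(i)$ be the largest eigenvalue of $N_l^{-1}E_k$ in regime $i$.

**Theorem 4.** *Let Assumption 2 hold, and suppose that $p\,\kappa_1(i)\kappa_2(i)<1$ for all $i$. Fix the ratio $\lambda_1/\lambda_2$ and an integer $\ell>n/2+2$. There is $C$ such that the following holds whenever $\lambda_1+\lambda_2\ge CR^2$. Plain PIA trained at radius $R$ converges geometrically to $\phi$ in $H^\ell(\Omega)$ from every initial critic sufficiently close to $\phi$ in that norm.*

The proof is in Appendix D.

**Remark 3.** For $p=1$, the product $\kappa_1\kappa_2$ tends to $\theta_1^2\theta_2^2<1$ as $P_1,P_2\to0$. In the dimensions $n=2$, $p=1$ used in [1], the hypotheses of Theorems 3 and 4 therefore hold together on a set of games of positive measure. For these games the critical temperature has exact order $R^2$. At that temperature, the standard deviation of exploration is comparable to the mean actions themselves.

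**Remark 4.** These results are consistent with the convergence observed in [1]. The critics used there are quadratic polynomials, which cannot represent the unstable oscillations.

## V. Exploration can destroy solvability: a case study

Take $n=p=m=1$, $A=B_1=B_2=C=0$ and
$$D_1=R_1=1,\quad D_2=8,\quad R_2=64,\quad \theta_k=\tfrac12,\quad Q_k=\rho_k=1,\quad \lambda_k=\lambda .$$
Near $Y_1=Y_2=1$, the quantities $N_1,N_2,\hat N$ are positive and both mean actions vanish. The finite-horizon equations become
$$
\begin{aligned}
\partial_tV_1+V_1&=x^2+\frac\lambda2\Big[\ln\frac{1+Y_1}{\pi\lambda}+\frac{Y_1+1/256}{1+Y_2}\Big],\\
\partial_tV_2+V_2&=x^2+\frac\lambda2\Big[\ln\frac{64(1+Y_2)}{\pi\lambda}+\frac{Y_2+16}{1+Y_1}\Big].
\end{aligned}\tag{5.1}
$$
There is a Riccati solution with $P_1=P_2=1$. Its symbol is
$$M=\frac{\lambda\xi^2}{2}\begin{pmatrix}1&-257/1024\\-17/4&1\end{pmatrix},\qquad \det M=-\frac{273}{4096}\Big(\frac{\lambda\xi^2}{2}\Big)^2 .\tag{5.2}$$

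Let $\mathcal X$ be the Fréchet space of smooth functions supported in $[-1,1]$. For $\psi\in\mathcal X$, impose the terminal costs
$$V_1(0,x)=x^2,\qquad V_2(0,x)=x^2+\psi(x).\tag{5.3}$$
At zero temperature, every $\psi$ with small $\psi''$ has the global smooth solution $V_1=x^2$, $V_2=x^2+e^{-t}\psi$.

**Theorem 5.** *There is $\eta>0$ such that, for each $\lambda>0$, the following holds for a residual set of $\psi$ in $\{\psi\in\mathcal X:\|\psi''\|_\infty<\eta\}$. Problem (5.1), (5.3) has no $C^{1,2}$ solution on any rectangle $[0,\delta)\times I$, where $\delta>0$ and $I\subset(-1,1)$ is a nonempty open interval.*

The proof is in Appendix E. By (5.2), Theorem 3 also applies to this game at every positive temperature. The small-gain condition therefore cannot be dropped from Theorem 4.

## VI. Conclusion

With controlled noise and at least two state variables, the Riccati solutions of [1] are generically embedded in a system that is not parabolic. No fixed temperature repairs this on the whole state space. On a bounded region, the temperature needed for stable policy iteration grows as the square of the radius.

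The results have definite limits. Theorem 2 does not exclude rougher solutions, and neither nonexistence theorem excludes equilibria defined without classical HJBI solutions. Theorem 3 proves instability for fixed learning rates. It does not cover algorithms that filter out high frequencies or solve the two equations jointly.

## Appendix A. Proof of Proposition 1

Consider the open set of tuples $(A,B_k,C,D_k,P_k)$, over all regimes, with $P_k$ symmetric and $N_1,N_2,\hat N>0$. The quadratic part of (2.3) expresses $Q_1,Q_2$ as smooth functions of this tuple. The resulting map
$$(A,B_k,C,D_k,P_k)\longmapsto(A,B_k,C,D_k,Q_k)$$
is smooth between spaces of equal dimension, so it sends null sets to null sets.

If Assumption 1 fails, the rational function $|\sigma\wedge v|^2|\sigma\wedge\hat v|^2$, evaluated at $x=e_1$ and $i=1$, vanishes. It suffices to find one tuple at which it is nonzero.

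Choose $P_1,P_2>0$ with $P_1e_1,P_2e_1$ independent, and choose $C$ with $Ce_1=e_2$. Take $D_1=D_2=\varepsilon e_1f^T$, where $0\ne f\in\mathbb R^p$. As $\varepsilon\to0$,
$$\Lambda\to-\theta_2I,\qquad \hat N\to(1-\theta_1\theta_2)^2R_1 .$$
For small $\varepsilon>0$, therefore, $\hat N>0$, and both $D_2$ and $\hat D$ have range $\mathbb Re_1$.

At $x=e_1$, the vectors $y_k=2P_ke_1$ are independent. By choosing $B_1,B_2$ we can prescribe all four vectors $B_j^Ty_k$, and hence all four gradients $\nabla_{a_j}h_k$ at $a_1=a_2=0$. Choose $g_1,g_2$ so that $v,\hat v\ne0$, and prescribe
$$\nabla_{a_2}h_2=0,\qquad \nabla_{a_1}h_1=-\Lambda^Tg_1 .$$
Then (2.2) holds with zero means. Thus $\sigma=e_2$, while $v$ and $\hat v$ are nonzero multiples of $e_1$. ∎

## Appendix B. Proof of Theorem 2

Suppose that such a solution exists, and put $K=2\ell-\frac52$. Near $(0,x_0)$, the error $w=V-\phi\in\mathbb R^{2m}$ solves
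$$\partial_tw=\mathcal F(x,w,\nabla w,\nabla^2w),$$
where $\mathcal F$ is smooth and vanishes when $w\equiv0$. Let $\mathcal L$ be its linearization there. The coefficients of the order-$j$ terms of $\mathcal L$ are polynomials of degree at most $j$.

*Step 1 (The nonlinear terms are small).* Let $m_j(r)$ be the essential supremum of all $x$-derivatives of $w$ of order at most $j$ on $\{t\le r^2,\ |x-x_0|\le r\}$. By hypothesis, $m_\ell\le C$.

For $j\le\ell-2$, differentiate the equation up to $j$ times in $x$ and integrate in $t$. Since $\mathcal F$ vanishes at $w\equiv0$ and the derivatives of $w$ involved are bounded,
$$m_j(r)\le Cr^{K-j}+Cr^2m_{j+2}(r).$$
As $K\ge\ell$, this gives $m_{\ell-2}\le Cr^2$. Interpolation on a ball of radius $r$ gives $m_{\ell-1}\le Cr$. Downward induction then gives $m_j\le Cr^{\ell-j}$ for all $j\le \ell$. Taking $j=2$ yields
$$|\partial_tw-\mathcal Lw|\le C(|x-x_0|+\sqrt t)^{2\ell-4}.$$
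Multiply $w$ by a cutoff equal to $1$ near $(0,x_0)$. The same estimate then holds on $[0,\infty)\times\mathbb R^n$.

Define $u_r(t,y)=r^{-K}w(r^2t,x_0+ry)$. Then
$$|u_r|\le Cr^{-K},\qquad |(\partial_t-\mathcal L^r)u_r|\le Cr^{1/2}(|y|+\sqrt t)^{2\ell-4}.\tag{B.1}$$
Here $\mathcal L^r=\mathcal L_0+r\mathcal L_1+r^2\mathcal L_2$, and each $\mathcal L_j$ has polynomial coefficients. The operator $\mathcal L_0$ has Fourier symbol $-\frac12\mathbf M(\xi)$, where $\mathbf M$ is block diagonal with blocks $M(x_0,j,\xi)$.

*Step 2 (An approximate adjoint solution).* Let $\mathbf A=\frac12\mathbf M^T$, and regard $e$ as a vector in block $i$. Choose $c>0$ so that the distinguished eigenvalue of $\mathbf A(\xi_0)$ is less than $-c$, and no eigenvalue has real part $-c$.

On a small closed ball $\mathcal B\not\ni0$ around $\xi_0$, the spectral projection $\Pi(\xi)$ of $\mathbf A(\xi)$ for $\{\operatorname{Re}\zeta<-c\}$ is real and smooth. Since $\Pi(\xi_0)^Te=e$, we may assume $e^T\Pi e>0$ on $\mathcal B$.

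Let $\mathcal S$ consist of the functions $f(t,y)$, continuous in $t$, whose Fourier transforms in $y$ are smooth, supported in $\mathcal B$, and $O(e^{-ct})$ together with all their $\xi$-derivatives. Differential operators in $y$ with polynomial coefficients preserve $\mathcal S$. For $f\in\mathcal S$, the equation $(\partial_t+\mathcal L_0^T)\varphi=f$ has the solution
$$\hat\varphi(t)=\int_0^te^{(t-t')\mathbf A}\Pi\hat f(t')\,dt'-\int_t^\infty e^{(t-t')\mathbf A}(I-\Pi)\hat f(t')\,dt' .$$
It belongs to $\mathcal S$ because the spectrum stays away from $\{\operatorname{Re}\zeta=-c\}$.

Take a nonzero smooth function $\vartheta\ge0$ supported in $\mathcal B$, and set $\hat\varphi_0=\vartheta\, e^{t\mathbf A}\Pi e$. With $\varphi_{-1}=0$, solve successively in $\mathcal S$ the equations
$$(\partial_t+\mathcal L_0^T)\varphi_j=-\mathcal L_1^T\varphi_{j-1}-\mathcal L_2^T\varphi_{j-2},\qquad 1\le j\le2\ell.$$
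For $\varphi^r=\sum_{j=0}^{2\ell}r^j\varphi_j$, the residual $(\partial_t+(\mathcal L^r)^T)\varphi^r$ has $L^1$ norm $O(r^{2\ell+1})$.

*Step 3 (Contradiction).* Integration by parts and (B.1) give
$$\int\varphi^r(0,y)^Tu_r(0,y)\,dy=O(r^{1/2})+O(r^{2\ell+1-K})\longrightarrow0 .$$
By dominated convergence, the left side tends to $\varepsilon\int|y|^Ke^T\varphi_0(0,y)\,dy$. Since $K$ is not an even integer, the Fourier transform of $|y|^K$ is a nonzero multiple of $|\xi|^{-n-K}$ away from the origin. The limit is therefore a nonzero multiple of
$$\int|\xi|^{-n-K}\vartheta(\xi)\,e^T\Pi(\xi)e\,d\xi>0,$$
a contradiction. ∎

## Appendix C. Proof of Theorem 3

### Assertion 1

By Lemma 2, $\mathfrak m=\mathfrak m(x_0,i,\xi_0)$ has spectral radius greater than $1$. Split its space into the real spectral subspace of maximal modulus and the complementary spectral subspace, and use adapted norms. Every matrix sufficiently close to $\mathfrak m$ preserves and uniformly expands the cone in which the first component dominates.

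Choose a small nonzero vector $(z^{(0)},\dots,z^{(-L)})$ in this cone. Take the initial errors
$$w^{(-j)}(x,i)=z^{(-j)}|\xi_0^T(x-x_0)|^{5/2}\quad\text{on }\mathcal O,$$
and zero errors in the other regimes. Suppose that a run stays within $\eta$ of $\phi$ in $C^{2,1/2}(\mathcal O)$.

Let $\mathcal V$ be the range of $Z(x_0)$ in regime $i$. Subtract from each $w^{(s)}(\cdot,i)$ its second-order Taylor polynomial at $x_0$, evaluate at $x_0+ry$ with $y\in\mathcal V$, and divide by $r^{5/2}$. Along a diagonal sequence $r\to0$, these functions converge in $C^2_{\rm loc}(\mathcal V)$ to functions $W^{(s)}$ with $|W^{(s)}(y)|\le C\eta|y|^{5/2}$.

Subtract from the evaluation equation (4.1) its value at $x_0$, and divide by $r^{1/2}$. Lipschitz terms and quadratic remainders vanish in the limit. What remains is a constant-coefficient linear equation for the blow-up of $U_k$. It is elliptic on $\mathcal V$ because both policy covariances are positive definite. Its right side is linear in the Hessians of the earlier limits.

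By induction, that right side is a multiple of $|\xi_0^Ty|^{1/2}$. Since $q>0$, the vector $\xi_0$ is not orthogonal to $\mathcal V$, so a multiple of $|\xi_0^Ty|^{5/2}$ is a solution. It is the only solution bounded everywhere by $C|y|^{5/2}$. Indeed, by Liouville's theorem, the difference of two such solutions is a polynomial of degree at most two, and the bound at the origin forces it to vanish.

Thus $W^{(s)}=z^{(s)}|\xi_0^Ty|^{5/2}$, where $z^{(s)}$ satisfies (4.3) with coefficients perturbed by $O(\eta)$. For small $\eta$, the cone property makes $z^{(s)}$ unbounded. This contradicts the bound on $W^{(s)}$.

### Assertion 2

We use the standard $W^{2,a}$ and Schauder estimates for elliptic Dirichlet problems [21]. We also use two standard facts about classical pseudodifferential operators of order zero with compactly supported kernels [22]. They are bounded on $L^a$, $1<a<\infty$, and on $H^j$. If the sum of such an operator and a constant matrix has everywhere invertible principal symbol, it has a parametrix of the same form, modulo smoothing operators.

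*Step 1 (The linearized iteration).* The operators $\mathcal A_k$ are uniformly elliptic. With zero boundary values they are invertible, by the maximum principle and the Fredholm alternative.

Use the state
$$f^{(s)}=(\mathcal Aw^{(s)},\dots,\mathcal Aw^{(s-L)}).$$
Choose $\tilde\chi\in C_c^\infty(\Omega)$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. All errors below vanish on $\partial\Omega$, and all states are supported in $\{\tilde\chi=1\}$. Both properties are preserved by (4.1) and (4.2). We may therefore recover the errors by applying $\mathcal A^{-1}\tilde\chi$.

The linear part of (4.2) then defines a real operator $\mathcal T$. It is a constant matrix plus an order-zero operator as above, and its principal symbol has the blocks $\mathfrak m(x,i,\xi)$. While the errors are small in $C^2$, the $W^{2,4}$ estimate gives
$$\|f^{(s+1)}-\mathcal Tf^{(s)}\|_2\le C\big(\|f^{(s)}\|_4^2+\|f^{(s+1)}\|_4^2\big).\tag{C.1}$$

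*Step 2 (The spectrum).* Let $\varrho_e$ be the largest spectral radius of the matrices $\mathfrak m$. Choose $x_1\in\operatorname{supp}\chi$, a unit vector $\xi_1$ and a unit eigenvector $e$ attaining it, with eigenvalue $\zeta$. For a bump function $\vartheta$ with maximum modulus $1$, put
$$a_\varepsilon(x)=\vartheta\big((x-x_1)/\sqrt\varepsilon\big)\exp(\mathrm i\,\xi_1^Tx/\varepsilon)\,e .$$
Taylor expansion of the symbol at $(x_1,\xi_1/\varepsilon)$ gives the usual wave-packet estimate
$$\|(\mathcal T-\zeta)a_\varepsilon\|_a\le C\sqrt\varepsilon\,\|a_\varepsilon\|_a,\qquad a=2,4.\tag{C.2}$$
Hence the spectral radius $\varrho$ of $\mathcal T$ on $L^2$ is at least $\varrho_e$.

For $|\zeta'|>\varrho_e$, the operator $\zeta'-\mathcal T$ has a parametrix. On each of $L^2$, $L^4$ and $H^j$ it is therefore Fredholm, with a kernel consisting of smooth functions. Its index is zero, as one sees by letting $\zeta'\to\infty$. Thus the spectrum outside the disc of radius $\varrho_e$ is the same in all these spaces and consists of eigenvalues. In particular,
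$$\text{the spectral radii of }\mathcal T\text{ on }L^4\text{ and }H^j\text{ are at most }\varrho.\tag{C.3}$$
Up to this point, the hypothesis $\det M<0$ has not been used.

Lemma 2 now gives $\varrho>1$. If $\varrho>\varrho_e$, replace $\zeta$ by an eigenvalue of modulus $\varrho$, and replace $a_\varepsilon$ by a fixed smooth eigenfunction of supremum norm $1$. That eigenfunction is supported in $\operatorname{supp}\chi$, because the constant part of $\mathcal T$ has spectral radius less than $1$.

In both cases $|\zeta|=\varrho$, estimate (C.2) holds, and
$$\|a_\varepsilon\|_4^2\le\|a_\varepsilon\|_2,\qquad \|a_\varepsilon\|_2\ge c\,|\operatorname{supp}a_\varepsilon|^{1/2}.\tag{C.4}$$

*Step 3 (Nonlinear growth).* Fix a small $\eta_1>0$. Put $\delta_s=\varepsilon^\ell\varrho^s$, and let $s_*$ be the last index with $\delta_{s_*}\le\eta_1$. Then $s_*=O(\ell\ln(1/\varepsilon))$. Multiply $a_\varepsilon$ by a complex number of modulus one so that
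$$\|\operatorname{Re}(\zeta^{s_*}a_\varepsilon)\|_2\ge\varrho^{s_*}\|a_\varepsilon\|_2/\sqrt2 .$$
Start from $f^{(0)}=\varepsilon^\ell\operatorname{Re}a_\varepsilon$. By the Schauder estimates, the initial errors are $O(\varepsilon)$ in $C^\ell$.

For every $\gamma>0$, telescoping with (C.2) and (C.3) gives
$$\|\mathcal T^sa_\varepsilon-\zeta^sa_\varepsilon\|_a\le C_\gamma\sqrt\varepsilon\,(\varrho+\gamma)^s\|a_\varepsilon\|_a,\qquad a=2,4.$$
Choose $\gamma$ small in terms of $\ell$. The right side is then $o(1)\varrho^s\|a_\varepsilon\|_a$, uniformly for $s\le s_*$, as $\varepsilon\to0$.

Suppose that the $C^2$ errors stay below $\eta$ through step $s_*$. Then $\|f^{(s)}\|_\infty\le C\eta$. Write $f^{(s)}=\mathcal T^sf^{(0)}+d^{(s)}$. At each point, $|f^{(s)}|$ is at most twice the modulus of one of the two summands, so
$$|f^{(s)}|^2\le4|\mathcal T^sf^{(0)}|^2+C\eta|d^{(s)}| .$$
For small $\varepsilon$, this and (C.4) give
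$$\|f^{(s)}\|_4^2\le C\delta_s^2\|a_\varepsilon\|_2+C\eta\|d^{(s)}\|_2 .$$

Let
$$X=\max_{s\le s_*}\frac{\|d^{(s)}\|_2}{\delta_s^2\|a_\varepsilon\|_2}.$$
On $L^2$ we have $\|\mathcal T^j\|\le C\varrho^{3j/2}$. Duhamel's formula and (C.1) therefore yield
$$X\le C(1+\eta X)\sum_{j\ge0}\varrho^{-j/2}.$$
Thus $X\le C$ if $\eta$ is small. These constants do not depend on $\ell$ or $\eta_1$.

It follows that
$$\|f^{(s_*)}\|_{L^2(\operatorname{supp}a_\varepsilon)}\ge\big(2^{-1/2}-o(1)-C\eta_1\big)\delta_{s_*}\|a_\varepsilon\|_2 .$$
Choose $\eta_1$ with $C\eta_1<\frac14$. Since $\delta_{s_*}>\eta_1/\varrho$, (C.4) gives $\|f^{(s_*)}\|_\infty\ge c\eta_1$. This contradicts $\|f^{(s_*)}\|_\infty\le C\eta$ when $\eta$ is sufficiently small relative to $\eta_1$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## Appendix D. Proof of Theorem 4

Let $\lambda=\lambda_1+\lambda_2$. For plain PIA, variation of the covariances contributes $-\frac12\operatorname{tr}(\Xi_k\nabla^2w_l)$ to $\partial_{\boldsymbol\pi}h_k\cdot\delta G_k$. Variation of the means contributes $O(|x||\nabla w|+|x|^2|\nabla^2w|)$, with a constant independent of $\lambda$.

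Rescale $x$ by $R$, and multiply (4.2) by $R^2/\lambda$. The matrices $\bar\Sigma=\Sigma_0/\lambda>0$ and $\bar\Xi_k=\Xi_k/\lambda$ are fixed. All remaining linear terms are $O(R^2/\lambda)$ as operators from $H^2$ to $L^2$. As $R^2/\lambda\to0$, the operator $\mathcal T$ therefore converges in $L^2$ operator norm to $\mathcal T_0$, given in each regime by
$$(\mathcal T_0f)_k=\chi_0\operatorname{tr}(\bar\Xi_k\nabla^2u_l),\qquad \operatorname{tr}(\bar\Sigma\nabla^2u_l)=\tilde\chi f_l,\qquad u_l=0\text{ on }\{|x|=2\}.$$

The Miranda–Talenti inequality states that $\|\nabla^2u\|_2\le\|\operatorname{tr}\nabla^2u\|_2$ for $u\in H^2\cap H_0^1$ on a bounded convex domain, with the Frobenius norm on matrices [23]. After a linear change of variables it gives
$$\|\bar\Sigma^{1/2}\nabla^2u_l\,\bar\Sigma^{1/2}\|_2\le\|f_l\|_2 .$$
Moreover, $0\le\bar\Xi_k\le\kappa_k\bar\Sigma$ and $\operatorname{rank}\bar\Xi_k\le p$. The Frobenius norm of $\bar\Sigma^{-1/2}\bar\Xi_k\bar\Sigma^{-1/2}$ is thus at most $\sqrt p\,\kappa_k$. Hence, in each regime,
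$$\|(\mathcal T_0f)_k\|_2\le\sqrt p\,\kappa_k\|f_l\|_2 ,$$
and so $\|\mathcal T_0^2\|\le\max_ip\,\kappa_1(i)\kappa_2(i)<1$.

For small $R^2/\lambda$, the spectral radius of $\mathcal T$ on $L^2$ is therefore less than $1$. By (C.3), the same holds on $H^{\ell-2}$.

Since $\ell-2>n/2$, the space $H^{\ell-2}$ is an algebra on which composition with smooth functions is smooth. The evaluation operator is a small perturbation of the isomorphism $\mathcal A_k:H^\ell\cap H_0^1\to H^{\ell-2}$. Thus $f^{(s)}\mapsto f^{(s+1)}$ is $C^1$ near zero, with derivative $\mathcal T$, and is a contraction there in an equivalent norm. Any initial error small in $H^\ell$ produces, after one step, a small state supported in $\operatorname{supp}\chi$. Geometric convergence follows. ∎

## Appendix E. Proof of Theorem 5

Fix a closed rectangle $\mathcal Q=[0,\delta]\times\bar I$ and an integer $K$. Let $\mathcal U$ be the set of solutions of (5.1) on $\mathcal Q$ with
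$$V_1(0,x)=x^2,\qquad |V|\le K,\qquad |\partial_x^2V_k-2|\le2\eta .$$
By continuity, every solution considered in the theorem belongs to such a set after restriction to a rectangle with rational vertices. It suffices to show that the functions $\psi$ arising from one set $\mathcal U$ are nowhere dense in $\mathcal X$.

*Step 1 (An estimate for differences).* The difference $w$ of two elements of $\mathcal U$ satisfies
$$w_t+w=(\mathbf A+\mathbf B(t,x))w_{xx},\qquad w_1(0,\cdot)=0,$$
where $\mathbf A=\frac12M|_{\xi=1}$ and $|\mathbf B|\le C\lambda\eta$. By (5.2), $\mathbf A$ has eigenvalues $a_+>0>a_-$. Its eigenvectors have no zero component. In eigenvector coordinates, the boundary condition therefore says that $w_+(0,\cdot)$ is a fixed multiple of $w_-(0,\cdot)$.

For a scalar function $u$ with compact support in $[0,\infty)\times\mathbb R$, integration by parts gives
$$\|u_t-au_{xx}\|_2^2=\|u_t\|_2^2+a^2\|u_{xx}\|_2^2-a\|u_x(0,\cdot)\|_2^2 .$$
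For $a=a_-$, this controls the boundary term. The boundary condition then controls the corresponding term for $a=a_+$. Consequently, compactly supported vector functions with $u_1(0,\cdot)=0$ satisfy
$$\|u_t\|_2+\lambda\|u_{xx}\|_2\le C\|u_t-\mathbf Au_{xx}\|_2,\tag{E.1}$$
with $C$ independent of $\lambda$. Choose $\eta$ so small that the term $\mathbf Bu_{xx}$ can be absorbed. From now on, constants may depend on $\lambda$.

Fix a smaller rectangle $\mathcal Q'$ with its base on $t=0$. For an integer $j$, take nested rectangles
$$\mathcal Q=\mathcal Q_0\supset\dots\supset\mathcal Q_j=\mathcal Q'$$
with bases on $t=0$ and with gaps of order $1/j$ along the other three sides. Let $\vartheta$ be a cutoff between $\mathcal Q_{d+1}$ and $\mathcal Q_d$, and apply (E.1) to $\vartheta^2w$. The first-order commutator is absorbed by Young's inequality and the estimate
$$\|\vartheta w_x\|_2^2\le2\|w\|_{L^2(\mathcal Q_d)}\|\vartheta^2w_{xx}\|_2+Cj^2\|w\|_{L^2(\mathcal Q_d)}^2 ,$$
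which follows from integration by parts in $x$. We obtain
$$\|w\|_{H^1(\mathcal Q_{d+1})}\le Cj^2\|w\|_{L^2(\mathcal Q_d)}.\tag{E.2}$$

*Step 2 (Counting solutions).* Consider a subset of $\mathcal U$ with $L^2(\mathcal Q_d)$ diameter at most $D$. Divide $\mathcal Q_{d+1}$ into $O(j^4)$ small rectangles. By (E.2) and the Poincaré inequality, each difference of two members is within $D/4$ of its projection onto the piecewise constant functions.

The projected members form a set of diameter at most $D$ in dimension $O(j^4)$. That set splits into at most $\exp(Cj^4)$ parts of diameter at most $D/4$. The original subset thus splits into as many parts of $L^2(\mathcal Q_{d+1})$ diameter at most $D/2$.

After $j$ steps, $\mathcal U$ is divided into at most $\exp(Cj^5)$ parts of $L^2(\mathcal Q')$ diameter at most $C2^{-j}$. Apply (E.2) once more with a fixed gap, and then the trace theorem. On a fixed interval $I'\subset I$, the corresponding functions $\psi$ are covered by $\exp(Cj^5)$ closed $L^2(I')$ balls of radius $C2^{-j}$. The same is true of their closure in $\mathcal X$.

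*Step 3 (Counting terminal costs).* Fix a bump function $\vartheta$. For some $\psi_0$ and $N$, and all small $h$, any given nonempty open subset of $\mathcal X$ contains all the functions
$$\psi_0+\sum_d\pm h^{N+1}\vartheta\big((x-x_d)/h\big),$$
where the sum consists of at least $c/h$ bumps with disjoint supports in $I'$. These are at least $2^{c/h}$ functions, at mutual $L^2(I')$ distances at least $ch^{N+2}$.

Take $j$ to be a sufficiently large multiple of $\ln(1/h)$, so that each ball from Step 2 contains at most one of them. If the closure had an interior point, we would obtain
$$2^{c/h}\le\exp\big(C\ln^5(1/h)\big),$$
which fails as $h\to0$. The set is therefore nowhere dense. ∎
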